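# COOPERATION WITHOUT REPUTATIONS IN LARGE ANONYMOUS COMMUNITIES WITH A FIXED ERROR RATE

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $N$ selfish users who are randomly matched to exchange services of benefit $b$ and cost $c$. Every action is reversed with a fixed probability $\varepsilon$. Users have a public randomization device, but no reputations, observable identities, money or messages. We prove that they can nevertheless cooperate with a horizon $1/(1-\delta)$ that is only polylogarithmic in $N$. When $b/c$ exceeds a constant, we construct a pure, strict sequential equilibrium whose service rate is within $O(\sqrt{c/b})$ of the optimum and which recovers from any history in polylogarithmic time. For every $b>c$, the optimum is approached by approximate equilibria. The protocol uses the fact that a server sees the outcome of her own action. Without this information, cooperation requires a horizon of order $N$.**

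## I. INTRODUCTION

Peer-to-peer networks and similar online communities depend on users doing costly work for strangers. A user who will rarely meet the same partner twice has a reason to free-ride. The usual remedy is a reputation system, in which a trusted device collects reports and attaches a label to each user.

Zhang and van der Schaar [1] asked how to design such a system so that a finite community, subject to errors, settles into cooperation from an arbitrary state. They answered this for a family of threshold norms, with prescribed beliefs and an error probability tending to zero. Their premise is that a large anonymous community needs ratings in order to cooperate. We examine that premise in the same gift-giving game, with Bayesian users and errors that do not vanish.

Earlier work on cooperation without records falls into two groups. The first gives positive results. Kandori [2] and Ellison [3] sustain cooperation by contagious punishment, for which a horizon of order $\log N$ suffices when there are no errors. Ellison's equilibria tolerate errors that are rare relative to the population size. At a fixed error rate, however, about $\varepsilon N$ contagions start in every period. Deb, Sugaya and Wolitzky [4] prove a folk theorem for fixed $N$ as $\delta\to1$, and Dilmé [5] constructs helping equilibria that tolerate perturbations. Sugaya and Wolitzky [6] obtain cooperation in very large groups using observable identities and cheap talk.

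The second group shows that noise makes an individual negligible in a large population, which destroys intertemporal incentives [7]–[11]. This suggests that anonymity and a fixed error rate rule out cooperation unless the horizon is comparable to $N$.

We show that the answer depends on whether a server observes her own errors.

- If she does, a horizon of $\lceil\log_2N\rceil^{12}$ suffices. The equilibrium is exact and strict when $b/c$ exceeds a constant (Theorem 1), and approximate for every $b>c$ (Theorem 2). A horizon of order $\log N$ is necessary.
- If she does not, a horizon of order $N$ is necessary (Theorem 3).

To our knowledge, Theorem 1 is the first result to sustain cooperation at a fixed error rate and a horizon sublinear in $N$ without records, identities or communication.

Each user privately counts services received minus services given. These balances resemble scrip [12], although they cannot be shown to anyone. They sum to zero whatever errors occur, so the other users jointly know each user's balance. In the language of [13], it is non-exclusive information. By repeatedly settling and doubling their balances, users magnify one unpaid debt until everybody can see it. This step adapts the cancellation and doubling technique of population protocols [14].

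The response to a debt is calibrated to make users almost indifferent, in the spirit of [15], [16]. Rare audits then make obedience strictly optimal. They use zero-mean side payments as in [17], and the use of small rewards to obtain exact optimality goes back to work such as [18]. Here these payments must themselves be computed and delivered through anonymous, noisy, incentive-compatible acts of service.

Section II describes the model. Section III constructs the protocol and states the main results, Section IV gives the lower bounds, and Section V concludes. The longer proofs are in the appendices.

## II. SYSTEM MODEL

### A. Network assumptions

There are $N$ users and periods $t=0,1,\dots$. In each period a random permutation without fixed points assigns a server to every user, so each user is once a client and once a server. The permutations are i.i.d., and their law is invariant under relabeling the users. Uniform random pairing, which gives a random matching prisoner's dilemma, is one example.

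As a server, user $k$ either attempts service ($a_{k,t}=1$) or refuses ($a_{k,t}=0$). The outcome $e_{k,t}$ equals $a_{k,t}$ with probability $1-\varepsilon$ and $1-a_{k,t}$ otherwise, where $0<\varepsilon<1/2$. Errors are independent of each other and of the matching. Let $r_{k,t}$ be the outcome produced by $k$'s server. Her utility is
$$b\,r_{k,t}-c\,e_{k,t},\qquad b>c>0 .$$
The highest possible average utility is $(b-c)(1-\varepsilon)$.

### B. An example

Consider file transfers over an anonymizing overlay. Peers cannot recognize each other and transfers sometimes fail, but both endpoints learn whether a chunk arrived. Our model also includes the opposite error, so no observation ever reveals a partner's intention with certainty.

### C. Repeated game formulation

User $k$ observes only $(a_{k,t},e_{k,t},r_{k,t})$ and a public random signal drawn at the start of each period, independently of play. She never learns who her partners are. She maximizes $(1-\delta)\,\mathbb E\sum_t\delta^t(br_{k,t}-ce_{k,t})$. A *complete history* lists the past of all users.

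Her *balance* in period $t$ is $w_{k,t}=r_{k,t}-e_{k,t}$. A *form* $\ell$ is a linear combination of past balances whose coefficients are public and the same for all users. We write $\ell_k$ for its value on $k$'s balances. Every service given is also received, so at every history
$$\sum_k\ell_k=0. \tag{1}$$

### D. Equilibrium and the design problem

All values of $(e_{k,t},r_{k,t})$ have positive probability under all actions. Bayes' rule therefore determines beliefs at every private history.

**Definition 1.** A pure strategy profile is a *strict sequential equilibrium* if, at every private history, deviating once and then returning to the strategy strictly lowers the user's expected utility. A profile is a *$\zeta$-equilibrium* if no user can gain more than $\zeta$ ex ante by changing her strategy.

By the one-shot deviation principle, the first condition excludes all profitable deviations. The designer seeks an equilibrium with nearly optimal welfare for as short a horizon as possible.

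## III. PROTOCOL DESIGN AND THE USERS' INCENTIVES

Put
$$n=N-1,\quad \sigma=\frac Nn,\quad \chi=1-2\varepsilon,\quad L=\lceil\log_2N\rceil,$$
$$\gamma=\frac c{b-c},\quad \eta=\sqrt{20\gamma},\quad p=1-\varepsilon-\eta .$$
For the construction, assume that $\eta\le\chi/2$, that $N$ is large, and that $\delta=1-L^{-12}$. Implied constants depend only on $\varepsilon,b,c$. We write $u_{k,t}=\varepsilon+\chi a_{k,t}$ for the probability that $e_{k,t}=1$ given the action.

### A. Ledgers and cycles

Let $M=L^{10}$, $H=L^{11}$ and $R=\lceil3H/\eta\rceil$. Let $J$ be the least integer with $2^JH\ge\gamma nL^7$, and put $K=\lceil2^JH/(\gamma n)\rceil$. Then $2\le J<L$, $K=\Theta(L^7)$, and
$$(1-o(1))\frac{\gamma K}H\le\frac{2^J}n\le\frac{\gamma K}H. \tag{2}$$

Time is divided into *cycles*. A cycle has rounds $0,\dots,J$ of lengths
$$T_0=R,\qquad T_1=\dots=T_{J-1}=M,\qquad T_J=H .$$
Each round is followed by one *check period*, and the cycle ends with one *audit period*. Its length $B$ satisfies $B\le R+2H=O(L^{11})$.

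Every form that we use takes values in $h\mathbb Z$, where $h=1/(nN^2BRMK)$. In each period, except the idle periods defined later, the protocol names a form $\ell$ and public thresholds $\theta_{k,t}\in h(\mathbb Z+\frac12)$. It prescribes
$$a_{k,t}=1\iff\ell_k>\theta_{k,t}. \tag{3}$$

In a round of length $T$ the form stays fixed. At the start of the round the public device draws independent uniform $U_k\in[0,1)$. The threshold of user $k$ in the $s$-th period is the midpoint of the cell $[mh,(m+1)h)$ that contains
$$\varepsilon-p+\chi\cdot\operatorname{frac}(U_k+s/T).$$
A check period is run in the same way with $T=1$.

Call $k$ *in range* if $|\ell_k|\le\eta$. Since $[-\eta,\eta]\subseteq[\varepsilon-p,1-\varepsilon-p]$, an obedient user in range satisfies
$$\mathbb E\,u_{k,t}=p+\ell_k,\qquad\Big|\sum_tu_{k,t}-T(p+\ell_k)\Big|\le1. \tag{4}$$
The expectation is over $U_k$, and the inequality holds for every $U_k$.

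A cycle opens with a form $z^0$, the *ledger*, which is $0$ in the first cycle. Let $W^j$ be the sum of the balances in round $j$. Round $j$ uses the form $\ell^j$, where
$$\ell^j=\frac{z^j}{\sigma T_j}\ \ (j<J),\qquad \ell^J=\frac{z^J}K,\qquad y^j=\sigma T_j\ell^j+W^j,\qquad z^{j+1}=2y^j\ \ (j<J).$$
The check period after round $j$ uses the form $y^j/N^2$.

Thus, for $j<J$, a user tries to work off her ledger and then doubles what remains. If everybody obeys, ledgers stay small. If one user leaves a debt unpaid, it doubles in every round, and by (1) so does the total credit of the others. In round $J$ this credit is large enough to reduce the service of the whole community.

It remains to define the next opening ledger. Number the periods of the cycle $0,\dots,B-1$, and let $\ell(t)$ be the form used in period $t$. Define constants $\kappa$ and $\beta_t$ by the identity
$$\gamma\sum_{t=0}^{B-1}\delta^tw_t-\frac1n\sum_{t=0}^{B-2}\delta^t\ell(t)=-\kappa z^0+\sum_{t=0}^{B-1}\beta_tw_t. \tag{5}$$
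When the next cycle starts, the public device rounds each $\beta_t/(\delta^B\kappa)$ without bias to an adjacent multiple $d_t$ of $1/B$. The new opening ledger is $\sum_td_tw_t$.

To see the purpose of (5), write utility as $(b-c)(r+\gamma w)$. When the others are in range, (1) and (4) show that user $i$ is served with probability $p-\ell_i/n$. Apart from audits, the left side of (5) is thus the part of her utility that she can influence. In expectation it equals $-\kappa z^0+\delta^B\kappa z^0_{\rm next}$, which telescopes over cycles. Her actions therefore have no net effect on it.

**Lemma 1.** *At every history, $|z^0_k|\le\eta R$, $|z^j_k|\le2^{j+1}R$, $|y_k^j|=O(NR)$ and $|\ell_k^j|\le N^2$. In particular, all users are in range in round $0$ and in every check period.*

*Proof:* By (2) and $\delta^B\to1$, round $J$ contributes $\gamma+o(1)$ to $\kappa$, and all other periods together contribute $o(1)$. In each $\ell(t)$, the coefficient of any balance of the cycle lies between $0$ and the coefficient of $z^0$. For balances of round $0$ it equals the coefficient of $z^0$, except in $\ell^0$.

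Hence $\beta_t=o(1)$ in round $0$ and $|\beta_t|\le\gamma+o(1)$ elsewhere, uniformly in $t$. The next opening ledger has absolute value at most $o(R)+(2+o(1))H+1\le\eta R$. It follows that $|z_k^j|\le2^j(\eta R+R+M)\le2^{j+1}R$. The other bounds follow from (2). ■

The accounting above fails when another user leaves the range. For an exact equilibrium it is not enough that this is unlikely, because a user whose observations made it likely would deviate. The next lemma shows that no observation can do so while it still matters.

**Lemma 2.** *Let all users other than $i$ obey during a cycle. Condition on any complete history before the cycle and on any private history of $i$ that ends before round $J$ begins. Whatever $i$ does, the probability that some other user is out of range in some round of the cycle is at most $e^{-L^3}$.*

*Proof:* See Appendix A. ■

### B. Scores and audits

We now turn near indifference into a strict preference. Each user computes a score from her own balances, and user $i$ will be rewarded in proportion to the sum of the *other* users' scores.

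For a period governed by (3), let $\Theta_t=\sum_l\theta_{l,t}$ and define
$$F_{k,t}=-n\,(\ell_k-\theta_{k,t}+\Theta_t/n)\,w_{k,t}.$$
Given the past and the current actions,
$$\mathbb E\,w_{k,t}=\frac1n\sum_lu_{l,t}-\sigma u_{k,t}. \tag{6}$$
Together with (1), this gives
$$\mathbb E\sum_{k\ne i}F_{k,t}=(\ell_i-\theta_{i,t})\sum_lu_{l,t}+N\sum_{k\ne i}(\ell_k-\theta_{k,t}+\Theta_t/n)\,u_{k,t}. \tag{7}$$
Obeying (3) rather than disobeying raises this quantity by $\chi|\ell_i-\theta_{i,t}|\ge\chi h/2$, whatever the others do.

The level of (7) also depends on $i$'s earlier actions, which could distort her earlier incentives. To cancel this effect, we give round $j$ and its check period $t^*$ the score
$$\begin{aligned}s_k^j={}&n(y_k^j)^2-(n-1)\sum_tw_{k,t}^2+2(1+n^{-2})\sum_tF_{k,t}\\&+2N^4\big(F_{k,t^*}-q(y_k^j/N^2)\big)-g_j(\ell_k^j),\end{aligned} \tag{8}$$
where $t$ runs over round $j$.

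**Lemma 3.** *There are a quadratic polynomial $q$ with coefficients of size $N^{O(1)}$, and functions $g_j$ bounded by $N^{O(1)}$, such that the following hold for every $i$ when the others obey.*

*(a) At any complete history in round $j$ or its check period, if $i$ obeys afterwards, then obeying now rather than disobeying raises $\mathbb E\sum_{k\ne i}s_k^j$ by at least $\chi h$.*

*(b) If all users obey and are in range in round $j$, then $\mathbb E\sum_{k\ne i}s_k^j=0$ given the complete history before the round's thresholds are drawn.*

*Proof:* See Appendix B. ■

Let $\lambda=\exp(-L^{3/2})$ and $\rho=\lambda^{L+1}$. When the audit period arrives, the public device declares it *idle* with probability $1-\rho$. In that case everybody refuses and records a balance of $0$. With probability $\rho$ an *audit* is held. The score of the cycle is
$$f_k=\sum_{j=0}^J\lambda^js_k^j+F_k^{\rm prev}, \tag{9}$$
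where $F_k^{\rm prev}$ is $F_{k,t}$ for the previous cycle's audit if one was held, and $0$ otherwise.

**Lemma 4.** *There is a constant $C$ for which an audit can be run by rule (3), with a publicly drawn form and thresholds of absolute value at most $N^2+1$, so that each user $k$ attempts service with probability $\frac12+N^{-C-1}f_k$.*

*Proof:* We use only the forms $\pm\ell^j$, $\pm w_s$ and $\pm(w_s+w_t)$, and assume inductively that the previous audit did so too. Apart from the terms $g_j(\ell_k^j)$, the score $f_k$ is then a polynomial of degree at most two in $O(B)$ balances, with public coefficients of size $N^{O(1)}$. Since $2w_sw_t=(w_s+w_t)^2-w_s^2-w_t^2$, we can write
$$f_k=\sum_{m=1}^NG_{k,m}(\varphi^m_k),$$
padding with zero terms. Each $\varphi^m$ is one of the listed forms, and the public functions $G_{k,m}$ are bounded by $N^{O(1)}$ on $[-N^2,N^2]$. This bound does not depend on $C$.

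Draw $m$ and a sign $\tau$ uniformly, and use the form $\tau\varphi^m$. Draw $\theta_k\in h(\mathbb Z+\frac12)$, with $|\theta_k|\le N^2+1$, so that
$$\Pr(\theta_k<v)=\frac12+\frac v{4N^2}+N^{-C}G_{k,m}(\tau v)\qquad\text{for }v\in h\mathbb Z\cap[-N^2,N^2].$$
For large $C$ the right side is increasing and lies in $[0,1]$, so this is possible. Averaging over $\tau$ and $m$ gives the claim. ■

This completes the protocol. Obedience in an audit is itself rewarded, through $F^{\rm prev}$, by the possibility of an audit in the next cycle.

### C. Equilibrium and long-term behavior

**Theorem 1.** *Let $0<\varepsilon<1/2$ and suppose that $\eta=\sqrt{20c/(b-c)}\le\frac12-\varepsilon$. For all sufficiently large $N$ and all $\delta\in[1-L^{-12},1)$, there is a pure strict sequential equilibrium in which every user obtains*
$$(b-c)(1-\varepsilon-\eta)+o(1).$$
*After any complete history, a new cycle begins within $O(L^{11})$ periods. From then on, the expected fraction of users served is $1-\varepsilon-\eta+o(1)$ in every period other than the audit periods.*

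*Proof:* See Appendix C. ■

If approximate optimality is enough, we can remove both the condition on $b/c$ and the welfare loss.

**Theorem 2.** *Let $0<\varepsilon<1/2$, $b>c$ and $\zeta>0$. For all sufficiently large $N$ and all $\delta\in[1-L^{-12},1)$, there is a $\zeta$-equilibrium in which every user obtains at least $(b-c)(1-\varepsilon)-\zeta$.*

*Proof:* See Appendix D. ■

## IV. LIMITS OF PROTOCOL DESIGN

Let $\bar a_i=(1-\delta)\,\mathbb E\sum_t\delta^ta_{i,t}$ be the discounted frequency with which user $i$ attempts service.

**Theorem 3.** *(a) In every $\zeta$-equilibrium, for every integer $m\ge0$,*
$$\bar a_i\le\frac bc\Big(\delta^m+\frac{2^m}n\Big)+\frac\zeta{c\chi}.$$

*(b) Suppose instead that users do not observe their own outcomes $e_{k,t}$. Then in every $\zeta$-equilibrium,*
$$\bar a_i\le\frac{3b}{c\sqrt{\varepsilon N(1-\delta)}}+\frac\zeta{c\chi}.$$

*Proof:* See Appendix E. ■

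Part (a) is the familiar limit on the speed of contagion. With $m=\lfloor L/2\rfloor$, it shows that equilibrium cooperation vanishes if $(1-\delta)\log N\to\infty$. The horizon in Theorems 1 and 2 is therefore optimal up to the power of the logarithm.

Part (b) adapts the negligibility arguments of [9]–[11] to random matching. Its information structure is that of a client who misperceives a service without the server's knowledge. Cooperation then vanishes if $(1-\delta)N\to\infty$. Telling each server what her client received thus reduces the necessary horizon from at least linear to polylogarithmic.

## V. CONCLUSION AND FUTURE RESEARCH

Anonymity and a fixed error rate do not make a reputation system necessary. If both parties see the outcome of a transaction, private ledgers support cooperation in communities whose size is exponential in a power of the horizon.

Several questions remain. First, we have not obtained an exact equilibrium for $b/c$ near one, nor exact equilibria that approach full efficiency at fixed $b/c$. Second, the construction is asymptotic: $N$ must be very large, the strict preferences are very small, and the exponent $12$ is not optimized. Third, it uses public randomization and a closed population of rational users. An uncertain number of committed free-riders is known to be a serious obstacle under anonymity [19]. Finally, universal refusal remains an equilibrium. We prove recovery for users who follow the protocol, and do not show that an adaptive process would select it.

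## APPENDIX A
## PROOF OF LEMMA 2

Fix all public draws of the cycle. Our bounds are uniform in them. Put
$$P_t=\frac1n\sum_{k\ne i}u_{k,t}\in[\varepsilon,1-\varepsilon].$$
Let $Q$ be the following law for the cycle. In each period that $i$ has already observed, the matching and errors are drawn conditionally on the past and on her observation $(e_{i,t},r_{i,t})$ in that period. Later periods are drawn without conditioning.

By Bayes' rule, the conditional law in the lemma has $Q$-density proportional to $\prod_t\pi_t$. The product is over the observed periods, with $\pi_t=P_t$ if $r_{i,t}=1$ and $\pi_t=1-P_t$ otherwise.

For $j<J$, define the noise of user $k$ by
$$\xi_k^j=\sum_{t\in\text{round }j}\Big(w_{k,t}-\frac1n\sum_{l\ne k}u_{l,t}+u_{k,t}\Big).$$

### A. Tails of the noise

We claim that, for $1\le m\le L^{11}$ and $x\ge\eta K/8$,
$$Q\Big(\text{at least $m$ users $k\ne i$ have }\max_{j<J}|\xi_k^j|\ge x\Big)\le e^{-\Omega(mx^2/R)}. \tag{10}$$

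Fix a set $S$ of $m$ users other than $i$, and a round and a sign for each. In every period that belongs to one of these rounds, reveal the randomness in steps. If $i$ observed the period, first reveal her server and that server's outcome. This accounts for all the conditioning in the period. Next go through the members of $S$ whose round contains the period. Skip a member who has already appeared as a server. Otherwise reveal her outcome, her server, and that server's outcome. Finally reveal everything else.

A member who is not skipped belongs to no previously revealed match. At least $N-2m-2$ users have this property, their positions in the matching are exchangeable, and at most $2m+2$ of them have a server who belongs to a revealed match. Her server is therefore within total variation distance $O(m/N)$ of uniform. Unrevealed errors keep their original law, so her noise term has conditional mean $O(m/N)$.

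Each step also names a member of $S$ as a server with conditional probability $O(m/N)$. For the first step, this probability is at most $m/(\varepsilon n)$.

Assign to each step its signed noise term (zero for the step of $i$), plus $2$ if it names a member of $S$ as a server. A skipped noise term has absolute value at most $2$. Hence the sum of these variables dominates the sum of the $m$ signed noises. There are at most $2mR$ steps, each bounded by $4$ and of conditional mean $O(m/N)$. By the Azuma–Hoeffding inequality, the sum reaches $mx$ with probability at most $e^{-\Omega(mx^2/R)}$. There are at most $(2NL)^m$ choices of users, rounds and signs, and $x^2/R=\Omega(L^3)$. This proves (10).

The same argument for a single round shows that, given the complete history at the start of round $J-1$, for $x\ge L^6$,
$$Q\Big(\max_{k\ne i}|\xi_k^{J-1}|\ge x\Big)\le e^{-\Omega(x^2/M)}. \tag{11}$$

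### B. Evolution of the ledgers

In round $j<J$, put $D_l=\sum_tu_{l,t}-T_j(p+\ell_l^j)$. By (1),
$$z_k^{j+1}=2\Big(\xi_k^j-D_k+\frac1n\sum_{l\ne k}D_l\Big). \tag{12}$$
An obedient user in range has $|D_l|\le1$ by (4). By Lemma 1, every user has $|D_l|\le R+|z_l^j|\le\frac32\,2^JR$. Hence (2) gives
$$\frac2n|D_l|\le\frac{3\gamma KR}H\le\frac{10\gamma K}\eta=\frac{\eta K}2 .$$
Suppose that $m_j$ users other than $i$ are out of range in round $j$. Then every $k\ne i$ who is in range satisfies
$$|z_k^{j+1}|\le2|\xi_k^j|+4+(m_j+1)\frac{\eta K}2. \tag{13}$$

### C. Rounds before $J$

Let $X$ and $X'$ count the users $k\ne i$ for whom $\max_{j<J}|\xi_k^j|$ is at least $\eta M/4$ and $\eta K/8$, respectively. Let $\mathcal G$ be the event that $X\le L^{5/2}$ and $X'\le L^{10}$. By (10),
$$Q(X\ge m)\le e^{-\Omega(mL^9)}\quad(1\le m\le L^{11}),\qquad Q(\mathcal G^c)\le e^{-\Omega(L^{23/2})}.$$

Suppose $X\le L^{5/2}$. Everybody is in range in round $0$, and $L^{5/2}K=o(M)$. Induction using (13) shows that, apart from $i$, only the users counted by $X$ can be out of range in a round $j<J$. It also shows that every $k\neq i$ not counted by $X'$ has $|z_k^j|\le(X+1)K$ for $j\ge1$.

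We compare $P_t$ with a nonrandom sequence $P_t^\circ$. In round $0$, $P_t$ is already nonrandom, and we put $P_t^\circ=P_t$. In rounds $1,\dots,J-1$, let $P_t^\circ$ be the value that $P_t$ would take if all ledgers were zero. In check periods put $P_t^\circ=1/2$.

Replacing the ledger of a user $k$ in range by zero changes the sequence $(u_{k,t})$ in round $j$ by at most $|z_k^j|+1$ in the sum of absolute values. On $\mathcal G$, the observed periods therefore satisfy
$$\sum_t|P_t-P_t^\circ|\le L\Big((X+1)K+2+\frac{X'M}n\Big)=O\big((X+1)L^8\big).$$
Off $\mathcal G$ the sum is at most $B=O(L^{11})$.

Define $\pi_t^\circ$ from $P_t^\circ$, and let $\Lambda=\prod_t\pi_t/\pi_t^\circ$. Then $|\ln\Lambda|\le\varepsilon^{-1}\sum_t|P_t-P_t^\circ|$. The event $\mathcal G\cap\{X=0\}$ has $Q$-probability at least $1/2$, so $\mathbb E_Q\Lambda\ge e^{-O(L^8)}$. The conditional probability that $X\ge1$ is thus
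$$\frac{\mathbb E_Q[\Lambda;X\ge1]}{\mathbb E_Q\Lambda}\le e^{O(L^8)}\Big(\sum_{m\ge1}e^{-\Omega(mL^9)+O(mL^8)}+e^{-\Omega(L^{23/2})+O(L^{11})}\Big)=e^{-\Omega(L^9)}.$$
When $X=0$, all users other than $i$ are in range in all rounds before $J$.

### D. Round $J$

Condition further on a complete history at the start of round $J-1$ at which all users other than $i$ are in range. Their actions in that round are then fixed, so its factors $\pi_t$ are constants. The following check period increases probabilities by a factor of at most $1/\varepsilon$.

By (11), with conditional probability $1-e^{-\Omega(L^4)}$ every $k\ne i$ has $|\xi_k^{J-1}|<\eta K/8$. Then (13) gives $|z_k^J|\le\eta K/4+4+\eta K/2\le\eta K$, so these users are in range in round $J$. The two failure probabilities sum to less than $e^{-L^3}$. ■

## APPENDIX B
## PROOF OF LEMMA 3

Call a quantity *additive* if it equals $\sum_{k\ne i}g(\ell_k)$ for a function $g$ that does not depend on $i$. By (1), affine functions of $\ell_i$ are additive. All the functions $g$ below are bounded by $N^{O(1)}$ on $[-\eta,\eta]$.

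### A. The mean of $F$

Suppose that all users obey and are in range. In a given period the thresholds are i.i.d. across users, with some mean $\bar\theta$. Because $\ell_k\in h\mathbb Z$ and thresholds are cell midpoints,
$$\mathbb E[\theta_{k,t}u_{k,t}]=\text{const}+\int_0^{\ell_k}\theta\,d\theta=\text{const}+\frac{\ell_k^2}2 .$$
By (4), the first term on the right of (7) has mean
$$\ell_i(p+\ell_i)-\frac{\ell_i^2}2+(\ell_i-\bar\theta)(np-\ell_i)+\text{const}.$$
Each summand of the second term has a mean that is quadratic in $\ell_k$. Hence there is a quadratic polynomial $q$ such that
$$\mathbb E\sum_{k\ne i}F_{k,t}=-\frac{\ell_i^2}2+\sum_{k\ne i}q(\ell_k). \tag{14}$$

In a check period everybody is in range. Given any history at the end of the round, (14) shows that the check terms in (8), summed over $k\ne i$, have mean $-y_i^2$ under obedience. (We drop the index $j$.) We may therefore replace the first two terms of (8) and the check term, summed over $k\ne i$, by
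$$\Psi=\sum_{k\ne i}\Big(ny_k^2-(n-1)\sum_tw_{k,t}^2\Big)-y_i^2 .$$

### B. User $i$ cannot affect the mean of $\Psi$

Define
$$\langle v,v'\rangle=n\sum_{k\ne i}v_kv'_k-\Big(\sum_{k\ne i}v_k\Big)\Big(\sum_{k\ne i}v'_k\Big).$$
This bilinear form ignores coordinate $i$, and it vanishes when either argument is a constant vector. By (1),
$$\Psi=\Big(\langle y,y\rangle-\sum_t\langle w_t,w_t\rangle\Big)+\sum_t\Big(\sum_{k\ne i}w_{k,t}^2-w_{i,t}^2\Big). \tag{15}$$

Since $y=\sigma T\ell+\sum_tw_t$, the first bracket is affine in each vector $w_t$ separately. The other users' actions are fixed throughout the round. Taking expectations backwards in time and using (6), we can replace each future $w_t$ in this bracket by $-\sigma u_t$. The result does not involve $i$'s current or future actions.

For the second part of (15), condition on all outcomes in period $t$ and put $S_t=\sum_{k\ne i}e_{k,t}$. Each user's server is uniform among the other users, so
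$$\mathbb E\sum_kw_{k,t}^2=\frac2n(S_t+e_{i,t})(N-S_t-e_{i,t}),\qquad\mathbb E\,w_{i,t}^2=\frac{e_{i,t}(n-S_t)+(1-e_{i,t})S_t}n .$$
Consequently
$$\mathbb E\Big[\sum_{k\ne i}w_{k,t}^2-w_{i,t}^2\Big]=\frac2nS_t(n-S_t), \tag{16}$$
which does not involve $e_{i,t}$.

A single deviation in the round or in its check period thus changes the expected score only through the current $F_{k,t}$. Its weight in (8) is at least $2$, so (7) proves (a).

### C. The mean of the score

Suppose that all users obey and are in range. Given the thresholds, the first bracket of (15) has mean
$$\langle v,v\rangle-\sigma^2\sum_t\langle u_t,u_t\rangle,\qquad v_k=\sigma\Big(T\ell_k-\sum_tu_{k,t}\Big).$$
For any random vector $x$ with independent coordinates,
$$\mathbb E\langle x,x\rangle=\sum_{k\ne i}\big(n\,\mathbb Ex_k^2-\operatorname{Var}x_k\big)-\Big(\sum_{k\ne i}\mathbb Ex_k\Big)^2 .$$
Since $\mathbb Ev_k=-\sigma Tp$ is constant, $\mathbb E\langle v,v\rangle$ is additive. Up to additive terms, $\mathbb E\langle u_t,u_t\rangle$ equals $-(np-\ell_i)^2$, and the mean of (16) equals $-\frac2n(np-\ell_i)^2$. Therefore
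$$\mathbb E\Psi=T\Big(\sigma^2-\frac2n\Big)\ell_i^2+\text{additive}=T(1+n^{-2})\,\ell_i^2+\text{additive}.$$

By (14), the terms $2(1+n^{-2})\sum_tF_{k,t}$ contribute $-T(1+n^{-2})\ell_i^2$ plus an additive term. The squares cancel. Write the remainder as $\sum_{k\ne i}g_j(\ell_k)$, and set $g_j=0$ outside $[-\eta,\eta]$. This proves (b). ■

## APPENDIX C
## PROOF OF THEOREM 1

First let $\delta=1-L^{-12}$. In an idle period, an attempt costs $\chi c$ and affects no later play, so refusing is strictly optimal.

Fix any other private history of user $i$. Let $\Delta$ denote her conditional expectation when she obeys now, minus that when she disobeys now, with obedience afterwards in both cases. Count time from the start of the current cycle. We must show that $\Delta V>0$, where
$$V=\sum_t\delta^t(r_{i,t}+\gamma w_{i,t}).$$

### A. Only audits matter

In the current period and the rest of the current round, her action affects neither her expected receipts nor the form in use. In a later round or check period, her expected receipt is $p-\ell_i/n$ whenever the others are in range.

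Check periods are always in range. If a round of the current cycle is still to begin, Lemma 2 applies to her present history. It also applies to each later cycle, given the complete history before that cycle. We may therefore replace $r_{i,t}$ by $p-\ell_i(t)/n$ in all non-audit periods, changing $\Delta V$ by at most $e^{-L^3}N^{O(1)}$. The true balance in a future idle period has mean zero, so we may also replace it by its recorded value.

By (5) and unbiased rounding, the terms $\gamma w_{i,t}$ and $-\ell_i(t)/n$ now telescope in expectation. Opening ledgers are bounded, so their expected discounted sum is $-\kappa z_i^0$ under either action.

Only the receipts in future audit periods remain. Let these periods be $t_1<t_2<\cdots$, with scores $f^{(1)},f^{(2)},\dots$. Lemma 4 gives
$$\Big|\Delta V-\frac{\rho\chi}{nN^{C+1}}\,\Gamma\Big|\le e^{-L^3}N^{O(1)},\qquad\Gamma=\sum_{m\ge1}\delta^{t_m}\,\Delta\sum_{k\ne i}f_k^{(m)}. \tag{17}$$

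### B. The sign of $\Gamma$

All scores are bounded by $N^{O(1)}$, and $\delta^{t_1}=1-o(1)$.

In a later cycle everybody obeys. Applying Lemma 2 to two different users shows that all users are in range with probability at least $1-2e^{-L^3}$. By Lemma 3(b), the round scores of later cycles contribute at most $e^{-L^3}N^{O(1)}$ to $|\Gamma|$. Each future audit is held with probability $\rho$, so the terms $F^{\rm prev}$ generated by future audits contribute at most $\rho N^{O(1)}$.

Suppose the current period belongs to round $j$ or is its check period. The earlier terms of (9) are already determined. The term for round $j$ contributes at least $(1-o(1))\lambda^j\chi h$ by Lemma 3(a). The later rounds of this cycle contribute at most $\lambda^{j+1}N^{O(1)}$ in absolute value.

Suppose instead that the current period is an audit. By (7), its term $F^{\rm prev}$ in the next cycle's score contributes at least $(1-o(1))\chi h/2$.

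We have $h\ge N^{-4}$, $j<L$, $\lambda=N^{-\omega(1)}$ and $\rho=\lambda^{L+1}$. In both cases it follows that $\Gamma\ge\lambda^L\chi h/4$. The main term in (17) is thus at least $e^{-O(L^{5/2})}$, which exceeds the error. Hence $\Delta V>0$.

### C. Welfare, recovery and larger discount factors

Whatever the history before a cycle, obedient users are all in range throughout it with probability at least $1-2e^{-L^3}$. By (1) and (4), the expected fraction served in each non-audit period is then $p+o(1)$. Audit periods have discounted weight $o(1)$, and the protocol treats users symmetrically. This proves the claims about utility and recovery.

For $\delta>\delta_0=1-L^{-12}$, use the protocol built for $\delta_0$, and restart it from scratch after each period with public probability $1-\delta_0/\delta$. This is a standard device (compare [3]). Play after a restart does not depend on earlier actions. Incentives and normalized utilities are therefore those at $\delta_0$. ■

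## APPENDIX D
## PROOF OF THEOREM 2

Choose $0<\eta\le\chi/2$ with $(b+c)\eta<\zeta$. Define the parameters of Section III with $\gamma=\eta^2/20$ in place of $c/(b-c)$. Implied constants may now depend on $\zeta$.

A cycle consists only of rounds $0,\dots,J-1$ and always opens with $z^0=0$. At its end the public device draws $Z$ uniformly from $[\gamma K,2\gamma K]$. A user with $z_k^J<-Z$ *stops*, meaning that she refuses from then on. By the restart device of Appendix C, we may assume $\delta=1-L^{-23/2}$. One cycle then has discounted weight $O(L^{-1/2})$, and the discounted number of cycles is $O(L^{1/2})$.

Consider a cycle before which no user other than $i$ has stopped. The estimates of Appendix A apply unchanged. By (11) and (12), whatever $i$ does, with probability $1-e^{-\Omega(L^2)}$ all other users remain in range and
$$z_k^J=-\frac2Nz_i^{J-1}+O(L^6)\qquad\text{for all }k\ne i. \tag{18}$$

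If $i$ also obeys, she too stays in range with overwhelming probability, and nobody stops. Obedience therefore yields $(b-c)p+o(1)$.

Now let $i$ use any strategy. By (18), the probability that $Z$ separates two of the other users is $O(L^6/K)=O(1/L)$ per cycle. Play after such a split, or after a failure of (18), has expected discounted weight $O(L^{-1/2})$.

We have $z_i^{J-1}\ge2^{J-1}(W_i^0-M)$. If $W_i^0\ge3H$, then (2) and (18) give $z_k^J\le-(3-o(1))\gamma K$, and all the others stop. So, with the exception of one cycle, her total balance in each cycle before they stop is at most $4H\le2\eta R$. After they stop, her expected balance is nonpositive.

Discounting within a cycle is negligible, so her normalized discounted balance has mean at most $2\eta+o(1)$. Since utility equals $(b-c)r+cw$ and $\mathbb Er\le1-\varepsilon$, she obtains at most $(b-c)(1-\varepsilon)+2c\eta+o(1)$. Her gain over obedience is at most $(b+c)\eta+o(1)<\zeta$. ■

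## APPENDIX E
## PROOF OF THEOREM 3

In both parts, let $i$ deviate by always refusing. This saves her $c\chi\bar a_i$. We bound the benefit that she loses.

*(a)* Couple the two plays using the same matchings, errors and random draws. A user's history can differ only if she is $i$ or has been reached from $i$ by a chain of server-to-client matches. Before period $t$ there are at most $2^t$ such users, so $i$'s server is one of them with probability at most $2^t/n$. Her loss is at most $b\chi(2^m/n+\delta^m)$.

*(b)* Fix the others' actions in one period. We compare the laws of the vector of all receipts under the two actions of $i$.

Let $v$ be an action taken by at least half of the others, and take as the baseline the profile in which $i$ also plays $v$. Let $v_k$ be the baseline action of $k$'s server, and let $j$ be $i$'s client. Condition on $(v_k)_k$ and on the value of $a_j$, and put
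$$A^+=\{k:v_k=v,\ a_k=a_j\},\qquad A=A^+\setminus\{i\}.$$
By invariance under relabeling, $j$ is uniform on $A$.

Changing $i$'s action reverses the input to $j$'s noisy receipt. The conditional likelihood ratio is therefore an average of $|A|$ independent variables with mean $1$ and variance $\chi^2/(\varepsilon(1-\varepsilon))\le1/\varepsilon$. By convexity, the chi-square divergence between the two unconditional laws is at most $\varepsilon^{-1}\mathbb E[1/|A|]$.

At least $N/2$ users play $v$ in the baseline. Their clients form at most two classes, according to the clients' own actions, and the reciprocal class sizes of these clients sum to at most $2$. By symmetry among the users who play $v$, we get $\mathbb E[1/|A^+|]\le4/N$. Since $|A|\ge|A^+|/2$, the divergence is at most $8/(\varepsilon N)$. The Hellinger affinity of the two laws, which is symmetric in them, is then at least $1-4/(\varepsilon N)$.

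Let the deviator keep simulating her original strategy. Consider the record of public signals, actions (simulated ones for $i$) and receipts. The two plays differ only in the conditional law of the receipts in each period. After $t$ periods the two records have affinity at least $1-4t/(\varepsilon N)$, and hence total variation distance at most $\sqrt{8t/(\varepsilon N)}$. By Jensen's inequality, her loss is at most
$$b\chi(1-\delta)\sum_t\delta^t\sqrt{\frac{8t}{\varepsilon N}}\le\frac{3b\chi}{\sqrt{\varepsilon N(1-\delta)}}.$$

In both parts, the saving cannot exceed the loss by more than $\zeta$. ■

## REFERENCES

[1] Y. Zhang and M. van der Schaar, "Strategic learning and robust protocol design for online communities with selfish users," arXiv, 2011.

[2] M. Kandori, "Social norms and community enforcement," *Rev. Econ. Stud.*, vol. 59, 1992.

[3] G. Ellison, "Cooperation in the prisoner's dilemma with anonymous random matching," *Rev. Econ. Stud.*, vol. 61, 1994.

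[4] J. Deb, T. Sugaya and A. Wolitzky, "The folk theorem in repeated games with anonymous random matching," *Econometrica*, vol. 88, 2020.

[5] F. Dilmé, "Cooperation in large societies," PIER Working Paper 12-011, 2012.

[6] T. Sugaya and A. Wolitzky, "Communication and community enforcement," *J. Polit. Econ.*, vol. 129, 2021.

[7] E. Green, "Noncooperative price taking in large dynamic markets," *J. Econ. Theory*, vol. 22, 1980.

[8] H. Sabourian, "Anonymous repeated games with a large number of players and random outcomes," *J. Econ. Theory*, vol. 51, 1990.

[9] D. Fudenberg, D. Levine and W. Pesendorfer, "When are nonanonymous players negligible?" *J. Econ. Theory*, vol. 79, 1998.

[10] M. Pai, A. Roth and J. Ullman, "An anti-folk theorem for large repeated games with imperfect monitoring," arXiv:1402.2801.

[11] T. Sugaya and A. Wolitzky, "Monitoring versus discounting in repeated games," *Econometrica*, vol. 91, 2023.

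[12] E. Friedman, J. Halpern and I. Kash, "Efficiency and Nash equilibria in a scrip system for P2P networks," arXiv:0705.4094.

[13] A. Postlewaite and D. Schmeidler, "Implementation in differential information economies," *J. Econ. Theory*, vol. 39, 1986.

[14] D. Angluin, J. Aspnes and D. Eisenstat, "Fast computation by population protocols with a leader," *Distrib. Comput.*, vol. 21, 2008.

[15] M. Piccione, "The repeated prisoner's dilemma with imperfect private monitoring," *J. Econ. Theory*, vol. 102, 2002.

[16] J. Ely and J. Välimäki, "A robust folk theorem for the prisoner's dilemma," *J. Econ. Theory*, vol. 102, 2002.

[17] J. Crémer and R. McLean, "Full extraction of the surplus in Bayesian and dominant strategy auctions," *Econometrica*, vol. 56, 1988.

[18] T. Sugaya, "Folk theorem in repeated games with private monitoring," *Rev. Econ. Stud.*, vol. 89, 2022.

[19] T. Sugaya and A. Wolitzky, "A few bad apples spoil the barrel: An anti-folk theorem for anonymous repeated games with incomplete information," *Amer. Econ. Rev.*, vol. 110, 2020.
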